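# A Short Boundedness Proof for Attitude Takeover Control Based on Recursive Sparse Gaussian Processes with Forgetting or Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Lee and Tóth proposed an attitude controller whose feedforward term is a recursively updated sparse Gaussian process (GP). Their main theorem states that the closed loop is ultimately uniformly bounded with high probability. We derive this property, in their fast-sampling model, from two elementary energy inequalities and without any GP error bound. For a forgetting factor $\lambda<1$, no further hypothesis is needed. The bound then holds at each late time under Gaussian noise, and at all late times simultaneously under bounded noise. For $\lambda=1$, the simultaneous bound holds under persistent excitation. Two counterexamples show that the statement is false without these qualifications. Under an additional condition on the gains, the asymptotic pointing error is at most a constant times the compensation error.

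**Index Terms.** Attitude takeover control, Gaussian process, recursive least squares, ultimate boundedness.

## I. INTRODUCTION

A servicing spacecraft that has captured a noncooperative target must steer an assembly whose inertia is poorly known and which may produce torques of its own. One remedy is to learn the unknown angular acceleration in orbit and cancel it. Extending [2], Liu *et al.* in [1] have done this with a sparse GP whose weights follow a *recursive least squares* (RLS) update. The GP is combined with proportional-derivative feedback whose gains depend on the predictive variance. Their main result [1, Theorem 2] is ultimate uniform boundedness with probability $(1-\delta)^3$.

Such guarantees are usually obtained by inserting a uniform bound on the regression error into a Lyapunov estimate. Srinivas *et al.* in [3] have proved an error bound of this kind using martingale concentration and the information gain. Beckers *et al.* in [4] have applied it to Euler–Lagrange systems. Recent work on pose control also starts from bounded GP uncertainty [5]. The proof in [1], the only one we know for this controller, takes the same route and meets two difficulties:

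(*i*) The bound of [3] concerns the exact posterior under bounded noise. Its extension to the recursive sparse mean [1, Proposition 1] is justified only by analogy.

(*ii*) The Lyapunov function contains the variable matrix gains, but is differentiated as if they were constant scalars.

Older work on least squares offers a shorter route. The quadratic form of the information matrix is the standard Lyapunov function for RLS [6], and Goel *et al.* in [7] have used it to study noise-free prediction without excitation. Hassibi and Kailath in [8] have shown that the filtered RLS error has energy gain at most four, whatever the regressors. It is also known that bounded disturbances can cause bursts when excitation is lacking [9], [10].

Our Lemma 1 is a variant of the estimates in [6]–[8]. The observation made here is that it can replace the GP error analysis: *the controller evaluates the mean only at the point that has just been fitted, and the fit there is bounded by the data.* The contributions are as follows.

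1) A short proof of ultimate boundedness in the fast-sampling model of [1], with probability $1-\delta\ge(1-\delta)^3$ (Theorem 1). Excitation is assumed only when $\lambda=1$. The bound is simultaneous in time, except under Gaussian noise with $\lambda<1$, where it holds at each time separately.

2) Counterexamples showing that neither qualification can be dropped (Propositions 1 and 2).

3) A global pointing estimate (Theorem 2), under a gain condition that includes the constant scalar case computed in [1].

Section II states the problem, Section III treats the estimator, and Section IV treats the closed loop. Section V gives the counterexamples, and Section VI concludes. The proof of Theorem 1 uses only Lemmas 1 and 2.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $a^\times b=a\times b$. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. For a signal, $\operatorname{rms}(f)^2=\limsup_{T\to\infty}T^{-1}\int_0^T\|f\|^2dt$, and likewise for a sequence.

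## II. PROBLEM FORMULATION

### A. System Model

Let $Q=(q_0,q)$ be the unit error quaternion, $\omega$ the angular velocity and $u$ the control torque. Put $x=(q,\omega)$ and $\tilde x=(x,u)\in\mathbb R^9$. The model of [1] is

$$
\dot q=\tfrac12(q_0I+q^\times)\omega,\qquad \dot q_0=-\tfrac12q^\top\omega,\qquad J\dot\omega=-\omega^\times J\omega+u+J\Delta(\tilde x,t),\tag{1}
$$

where $J$ is the symmetric nominal inertia and $\Delta$ is unknown. Conditions 1–4 are numbered as in [1].

**Condition 1.** $\lambda_cI\preceq J\preceq\lambda_JI$ with $\lambda_c>0$.

**Condition 2.** $\|\Delta\|\le B$ everywhere, for some $B>0$.

**Condition 3.** Each component $\Delta_j$ has finite norm $\|\Delta_j\|_{\mathcal H}$ in the reproducing kernel Hilbert space of its kernel.

Neither of our theorems needs Condition 3.

**Assumption 1.** At the times $t_k=(k-1)T_s$, $k\ge1$, the estimator receives $\tilde x[k]=\tilde x(t_k)$ and

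$$
y[k]=\Delta(\tilde x[k],t_k)+\epsilon[k].\tag{2}
$$

The noise is either *Gaussian*, meaning i.i.d. $\mathcal N(0,\sigma^2I_3)$ with $\sigma\ge0$, or *bounded*, meaning $\|\epsilon[k]\|\le\bar n$ for all $k$.

Gaussian noise is the model of [1]. Bounded noise is required by the error bound that [1] takes from [3].

### B. Objective

Fix $\delta\in(0,1)$ and $R>0$. Since $\|Q\|=1$, boundedness concerns only $\omega$. We seek a radius $b$ and a time $T$ that serve all initial states with $\|\omega(0)\|\le R$. The statement of [1, Theorem 2] leaves the order of the quantifiers open, so we treat both versions:

$$
\mathbb P\{\|\omega(t)\|\le b\}\ge1-\delta\quad\text{for every }t\ge T,\tag{P}
$$

$$
\mathbb P\{\|\omega(t)\|\le b\ \text{ for every }t\ge T\}\ge1-\delta.\tag{U}
$$

The Lyapunov inequalities in [1] are stated in the pointwise form (P). The uniform form (U) implies (P).

## III. ONLINE GAUSSIAN PROCESS MODEL

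### A. Recursive Sparse Regression

For each output $j=1,2,3$, offline training supplies a squared exponential kernel $0<\kappa_j\le\bar\sigma_f^2$, inducing inputs $z_{j,1},\dots,z_{j,M}$ and weights $\alpha_j[0]\in\mathbb R^M$. We regard these as given, so probabilities are conditional on the offline data.

Write $\phi_j(\tilde x)=(\kappa_j(z_{j,l},\tilde x))_{l=1}^M$ and $\phi_j[k]=\phi_j(\tilde x[k])$. With $0<\lambda\le1$ and $\Phi_j[0]\succ0$, the update of [1, Algorithm 1] and its predictive mean are

$$
\begin{aligned}
\Phi_j[k]&=\lambda\Phi_j[k-1]+\phi_j[k]\phi_j[k]^\top,\\
\alpha_j[k]&=\alpha_j[k-1]+\Phi_j[k]^{-1}\phi_j[k]\big(y_j[k]-\phi_j[k]^\top\alpha_j[k-1]\big),\\
\mu_j[k]&=\phi_j[k]^\top\alpha_j[k].
\end{aligned}\tag{3}
$$

The predictive variance $\Sigma$ is diagonal, with

$$
\Sigma_{jj}(\tilde x)=\kappa_j(\tilde x,\tilde x)-\phi_j(\tilde x)^\top(K_j^{-1}-S_j^{-1})\phi_j(\tilde x).\tag{4}
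$$

Here $K_j$ is the Gram matrix of the inducing inputs, and $S_j\succ0$ is fixed offline.

**Condition E** (used only when $\lambda=1$). There is $\rho>0$ such that, from each initial state considered, the event $\{\Phi_j[k]\succeq\rho kI\text{ for all }j,k\}$ has probability at least $1-\delta/2$.

Persistent excitation gives this linear growth. It is invoked in a footnote to the proof of [1, Theorem 1], although the theorem statements there omit it.

### B. Energy of the Estimator

Define $W[k]=\sum_j\alpha_j[k]^\top\Phi_j[k]\alpha_j[k]$.

**Lemma 1.** For arbitrary regressors and outputs, and every $k\ge1$,

$$
\|\mu[k]\|^2\le W[k]\le\lambda W[k-1]+\|y[k]\|^2-\|y[k]-\mu[k]\|^2.\tag{5}
$$

*Proof.* It suffices to treat one output. Drop $j$ and $k$, and mark step $k-1$ by a prime. By (3), $W=\lambda\alpha^\top\Phi'\alpha+\mu^2\ge\mu^2$ and

$$
\Phi\alpha=\lambda\Phi'\alpha'+\phi y.\tag{6}
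$$

Multiply (6) by $2\alpha^\top$ and use $2\alpha^\top\Phi'\alpha'\le\alpha^\top\Phi'\alpha+W'$. This gives $2W\le(W-\mu^2)+\lambda W'+2\mu y$, which is the second inequality. ∎

## IV. GP-BASED LEARNING CONTROL

### A. Controller

We adopt the fast-sampling idealization of [1], in which the feedback and gyroscopic terms act in continuous time. The feedforward is the mean (3) at the latest sample:

$$
u=-\zeta_pq-\zeta_d\omega+\omega^\times J\omega-J\mu[k],\qquad t\in(t_k,t_{k+1}].\tag{7}
$$

In [1] the gains are functions of $\Sigma$. Here they may be any measurable symmetric matrix signals with the following bounds.

**Condition 4.** $\underline\zeta_pI\preceq\zeta_p\preceq\bar\zeta_pI$ and $\underline\zeta_dI\preceq\zeta_d\preceq\bar\zeta_dI$, with $\underline\zeta_p\ge0$ and $\underline\zeta_d>0$.

Substituting (7) into (1) gives

$$
J\dot\omega=-\zeta_pq-\zeta_d\omega+J\xi,\qquad \xi(t)=\Delta(\tilde x(t),t)-\mu[k].\tag{8}
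$$

We call $\xi$ the compensation error. All statements concern locally absolutely continuous solutions.

**Lemma 2.** Let $\gamma=\underline\zeta_d/\lambda_J$ and $G=\sqrt{\lambda_J/\lambda_c}\,/\underline\zeta_d$. Under Conditions 1 and 4,

$$
\|\omega(t)\|^2\le\frac{\lambda_J}{\lambda_c}e^{-\gamma t}\|\omega(0)\|^2+G^2\int_0^t\gamma e^{-\gamma(t-\tau)}\big(\bar\zeta_p\|q(\tau)\|+\lambda_J\|\xi(\tau)\|\big)^2d\tau.\tag{9}
$$

*Proof.* Put $V_0=\omega^\top J\omega$ and $F=\bar\zeta_p\|q\|+\lambda_J\|\xi\|$. By (8) and Young's inequality,

$$
\dot V_0\le-2\underline\zeta_d\|\omega\|^2+2\|\omega\|F\le-\gamma V_0+F^2/\underline\zeta_d.
$$

Integrate and apply Condition 1. ∎

### B. Stability Analysis

Let $m=\lceil\ln(1/\delta)\rceil$, and for Gaussian noise put $\bar n=\sigma\sqrt{2m+1}$. Define

$$
H=\begin{cases}1/(1-\lambda),&\lambda<1,\\ M\bar\sigma_f^4/\rho,&\lambda=1,\end{cases}\qquad
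\Xi=B+\sqrt H\,(B+\bar n),\qquad b=2G(\bar\zeta_p+\lambda_J\Xi).\tag{10}
$$

**Theorem 1.** Consider the loop (1), (3), (7) under Conditions 1, 2 and 4 and Assumption 1. If $\lambda=1$, assume also Condition E. Then (P) holds with the radius $b$ of (10) and some finite $T$. If the noise is bounded or $\lambda=1$, then (U) holds as well.

*Proof.* Put $w_{ki}=(1-\lambda)\lambda^{k-i}$ if $\lambda<1$, and $w_{ki}=1/k$ if $\lambda=1$. Then $\sum_{i=1}^kw_{ki}\le1$ and $w_{k0}\to0$. Iterating (5) gives

$$
\|\mu[k]\|^2\le H\Big(w_{k0}W[0]+\sum_{i=1}^kw_{ki}\|y[i]\|^2\Big).\tag{11}
$$

For $\lambda=1$ we work on the event of Condition E, where (11) follows from $\|\mu[k]\|^2\le M\bar\sigma_f^4\sum_j\|\alpha_j[k]\|^2\le HW[k]/k$.

Let $n[k]=(\sum_{i=1}^kw_{ki}\|\epsilon[i]\|^2)^{1/2}$. By (2), (11) and the triangle inequality, on $(t_k,t_{k+1}]$ we have

$$
\|\xi(t)\|\le\bar\xi(t):=B+\sqrt H\Big(B+n[k]+\sqrt{w_{k0}W[0]}\Big).\tag{12}
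$$

Let $Z(t)$ be the right side of (9) with $\|\omega(0)\|$, $\|q\|$, $\|\xi\|$ replaced by $R$, $1$, $\bar\xi$. Then $\|\omega(t)\|^2\le Z(t)$, and $Z$ is a function of the noise alone.

*Bounded noise, or $\lambda=1$.* For bounded noise, replace $n[k]$ in (12) by its upper bound $\bar n$. For Gaussian noise with $\lambda=1$, the strong law of large numbers gives $n[k]^2\to3\sigma^2\le\bar n^2$. In both cases, almost surely, $\limsup\bar\xi\le\Xi$ and hence $\limsup Z\le b^2/4$. So $\mathbb P\{\sup_{t\ge T}Z(t)>b^2\}\le\delta/2$ for large $T$. Condition E costs at most another $\delta/2$, which proves (U).

*Gaussian noise and $\lambda<1$.* We have $\mathbb E\|\epsilon[i]\|^{2m}=3\cdot5\cdots(2m+1)\,\sigma^{2m}\le\bar n^{2m}$. Minkowski's inequality gives in turn

$$
\|n[k]\|_{L^{2m}}\le\bar n,\qquad\limsup_{t\to\infty}\|\bar\xi(t)\|_{L^{2m}}\le\Xi,\qquad\limsup_{t\to\infty}\|Z(t)\|_{L^m}\le b^2/4<b^2/e.
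$$

By Markov's inequality, $\mathbb P\{Z(t)>b^2\}\le e^{-m}\le\delta$ for all large $t$. This proves (P). ∎

For $\lambda<1$, the radius does not depend on $R$, the inducing inputs or the initial weights.

**Remark 1** (time averages). An averaged bound holds for every $\lambda\in(0,1]$ without Condition E. Summing (5) gives $\operatorname{rms}(y-\mu)\le\operatorname{rms}(y)$. Hence $\operatorname{rms}(\mu)\le2\operatorname{rms}(y)$, which is the gain found in [8]. Together with (9), this yields

$$
\operatorname{rms}(\xi)\le3B+2\operatorname{rms}(\epsilon),\qquad\operatorname{rms}(\omega)\le G\big(\bar\zeta_p+\lambda_J\operatorname{rms}(\xi)\big),\tag{13}
$$

where $\operatorname{rms}(\epsilon)\le\bar n$ almost surely.

**Remark 2** (weights). Suppose that the regressors are exciting, in the sense that $\Phi_j[k]\succeq\rho I$ for $\lambda<1$, or $\Phi_j[k]\succeq\rho kI$ for $\lambda=1$. Then $\sum_j\|\alpha_j[k]\|^2$ is at most $W[k]/\rho$ or $W[k]/(\rho k)$, respectively. It therefore obeys (11) up to a constant factor, and is ultimately bounded in the same sense as $\omega$. So is the weight error of [1, Theorem 1], provided the true weights postulated there are bounded.

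### C. Pointing Accuracy

The proof of [1, Theorem 2] goes beyond its statement and computes radii proportional to the model error. That computation treats $\zeta_p+\nu\zeta_d$ as a constant scalar. The next condition allows a deviation $\chi$ from this case.

**Condition G.** There are $c,\nu>0$ and $\chi\ge0$ such that $\|\zeta_p+\nu\zeta_d-cI\|\le\chi$ at all times, and

$$
a:=\lambda_{\min}\begin{bmatrix}\nu\underline\zeta_p&-\chi/2\\-\chi/2&\underline\zeta_d-\nu\lambda_J/2\end{bmatrix}>0.
$$

For $\chi=0$ this is the matrix $M_l$ of [1]. All positive constant scalar gains satisfy the condition with small $\nu$. Put

$$
C_0=\frac{\lambda_J\sqrt{1+\nu^2}}a,\qquad D=2c+\frac{(1+\nu)\lambda_J}2,\qquad C_1=2C_0\Big(2+\frac{2D}a+\frac D{2c}\Big)^{1/2}.
$$

**Theorem 2.** Assume Conditions 1, 2, 4 and G, and let $\xi_\infty=\limsup_{t\to\infty}\|\xi(t)\|$. Every solution, from any initial state, satisfies

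$$
\operatorname{rms}(x)\le C_0\operatorname{rms}(\xi),\tag{14}
$$

$$
\limsup_{t\to\infty}\|q\|\le C_1\xi_\infty,\qquad\limsup_{t\to\infty}\|\omega\|\le G(\bar\zeta_pC_1+\lambda_J)\xi_\infty.\tag{15}
$$

*Proof.* We use the classical function with a cross term [11], [12], as [1] does, but with a constant coefficient:

$$
V=-2cq_0+\tfrac12\omega^\top J\omega+\nu q^\top J\omega.
$$

It is bounded below. Since $\|\dot q\|\le\|\omega\|/2$, equation (8) gives

$$
\begin{aligned}
\dot V&=q^\top(cI-\zeta_p-\nu\zeta_d)\omega-\nu q^\top\zeta_pq-\omega^\top\zeta_d\omega+\nu\dot q^\top J\omega+(\omega+\nu q)^\top J\xi\\
&\le-a\|x\|^2+aC_0\|x\|\|\xi\|.
\end{aligned}\tag{16}
$$

The right side is at most $\frac a2(C_0^2\|\xi\|^2-\|x\|^2)$, so integration proves (14).

For (15), assume $\xi_\infty<\infty$ and take $r>2C_0\xi_\infty$. If $Dr^2\ge2c$, then $\|q\|^2\le1\le Dr^2/(2c)$ at all times. Suppose instead that $Dr^2<2c$, which forces $r<1$, and let $\mathcal S=\{\|x\|\le r\}$. Since $|\dot q_0|\le\|x\|^2/4$, at late times outside $\mathcal S$ we obtain from (16)

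$$
\dot V\le-\tfrac a2\|x\|^2\le-2a|\dot q_0|.\tag{17}
$$

As $V$ is bounded below, the solution visits $\mathcal S$ at arbitrarily late times.

On $\mathcal S$ we have $1-|q_0|\le r^2$ and $|V+2c\operatorname{sgn}q_0|\le Dr^2<2c$. There, $V$ is nonzero and has the sign of $-q_0$. By (17), $V$ is thus strictly decreasing near each of its late zeros, so it has at most one. Consequently $q_0$ has the same sign at all sufficiently late visits to $\mathcal S$.

During a late excursion from $\mathcal S$, the value of $V$ therefore drops by at most $2Dr^2$. By (17), $q_0$ moves by at most $Dr^2/a$. Hence, eventually,

$$
\|q\|^2\le2(1-|q_0|)\le(2+2D/a)r^2.
$$

Letting $r\downarrow2C_0\xi_\infty$ gives the bound on $q$. Lemma 2 then gives the bound on $\omega$. ∎

In the cases where Theorem 1 gives (U), its proof shows that $\xi_\infty\le\Xi$ with probability at least $1-\delta$. For Gaussian noise with $\lambda<1$, we claim only the averaged pointing bound given by (13) and (14).

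**Remark 3** (dependence on the variance). Let $\Delta$ be time invariant and satisfy Condition 3. Put $\alpha_j^*=K_j^{-1}(\Delta_j(z_{j,l}))_{l=1}^M$. The reproducing property, the Cauchy–Schwarz inequality and (4) give the standard interpolation estimate [13]

$$
|\Delta_j(\tilde x)-\phi_j^\top\alpha_j^*|\le\|\Delta_j\|_{\mathcal H}\big(\kappa_j(\tilde x,\tilde x)-\phi_j^\top K_j^{-1}\phi_j\big)^{1/2}\le\|\Delta_j\|_{\mathcal H}\,\Sigma_{jj}^{1/2}(\tilde x),
$$

where $\phi_j=\phi_j(\tilde x)$. The recursion (3) keeps its form when $\alpha_j^*$ is subtracted from the weights and $\phi_j[k]^\top\alpha_j^*$ from $y_j[k]$ and $\mu_j[k]$. So (12) and (13) hold along each trajectory with $W[0]$ computed from the shifted weights and $B$ replaced by

$$
\Big(\sum\nolimits_j\|\Delta_j\|_{\mathcal H}^2\Big)^{1/2}\sup_k\|\Sigma^{1/2}(\tilde x[k])\|+\Delta_s.
$$

Here $\Delta_s$ is the supremum of the change of $\Delta(\tilde x(t))$ within a sampling period, which [1] neglects. The bounds of Theorem 2 then scale with the predictive standard deviation, as in [1], but with different constants and an added noise term.

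## V. COUNTEREXAMPLES

Integrating (8) over one sampling period gives

$$
T_s\mu[k]=\omega(t_k)-\omega(t_{k+1})+\int_{t_k}^{t_{k+1}}\big(\Delta-J^{-1}\zeta_pq-J^{-1}\zeta_d\omega\big)dt.\tag{18}
$$

Thus $\mu$ is bounded along every trajectory on which $\omega$ is bounded.

### A. Forgetting Under Gaussian Noise

**Proposition 1.** Assume Conditions 1, 2 and 4. Let $\lambda<1$ and $M=1$, and let the noise be Gaussian with $\sigma>0$. Then $\omega$ is almost surely unbounded, so (U) fails for all $b$ and $T$.

*Proof.* Suppose $\omega$ is bounded on a trajectory. Then $\mu$, $u$ and $\tilde x$ are bounded, so the positive scalars $\phi_j[k]$ stay away from zero. Hence $\alpha_j=\mu_j/\phi_j$ is bounded. So is $\Phi_j$, because $\lambda<1$. By (6), $y$ is bounded, and therefore $\epsilon$ is bounded. This event has probability zero. ∎

### B. Neither Forgetting Nor Excitation

The next example adapts the classical mechanism of drift followed by a burst [9], [10]. It uses noise-free data and a time-varying uncertainty, which [1] allows.

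**Proposition 2.** There is a loop with $\lambda=1$, $M=2$ and $\epsilon=0$ that satisfies Conditions 1–4, with $\|\Delta_j(\cdot,t)\|_{\mathcal H}$ bounded in $t$, and in which $\omega$ is unbounded. For this loop, (P) and (U) fail for all $b$ and $T$.

*Proof.* Take $T_s=1$, $J=\zeta_p=\zeta_d=I_3$, $\Phi_j[0]=I_2$ and $\alpha_j[0]=0$. Use the kernel $\kappa(\tilde x,\tilde x')=\exp(-\frac12\|\tilde x-\tilde x'\|^2)$ and the inducing inputs $\pm z$, where $z$ is the first unit vector of $\mathbb R^9$. Start from $q_0=1$, $\tilde x=0$, and let $\Delta=(h(t)\kappa(\tilde x,z),0,0)$. We construct a bounded, piecewise continuous $h$.

The body turns about its first axis, so we keep only the first output. With rotation angle $\theta$ and $s=\sin(\theta/2)$,

$$
\ddot\theta=-s-\dot\theta-\mu[k]+h(t)\kappa(\tilde x,z).\tag{19}
$$

The regressor is $\phi=g\psi(s)$, where $\psi(s)=(e^s,e^{-s})$ and $g=\exp(-\frac12(1+\|\tilde x\|^2))<1$. Write $f(s)=\alpha^\top\psi(s)$ for the current weights, so that $\mu=gf(s)$. We need two facts.

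*Steering.* If $|\mu[k]|\le1$ and $|\dot\theta(t_k)|\le1$, the next sample can be placed at rest at any $s\in[0,1]$, with any output $y\in[0,1]$. To see this, choose the final angle within $2\pi$ of $\theta(t_k)$. Let $\theta$ be the polynomial of degree at most four that matches the initial angle and velocity, the final angle, zero final velocity, and final acceleration $y-s-\mu[k]$. Solving (19) for $h$ gives a function bounded by an absolute constant. At the new sample, $g$ does not depend on $y$. Also $\|\tilde x\|^2\le5$, so $g\ge g_0:=e^{-3}$.

*Repeated samples.* A run of samples with a common $s$ and outputs $y=g\ell$, for a constant $\ell$, divides $\ell-f(s)$ by

$$
1+\Big(\sum g^2\Big)\psi(s)^\top\Phi^{-1}\psi(s),\tag{20}
$$

where $\Phi$ is the matrix before the run. Indeed, summing (6) gives $\Phi(\alpha_{\rm new}-\alpha_{\rm old})=(\sum g^2)\,\psi(s)\,(\ell-f_{\rm new}(s))$, and we multiply by $\psi(s)^\top\Phi^{-1}$.

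Now repeat the following cycle.

1) Set $h=0$. By (5), $W$ stays below its present value $W_*$, and $\sum_k\mu[k]^2<\infty$. Since $\Phi\succeq I$, we have $\|\alpha\|^2\le W_*$. Theorem 2, with $\nu=1$, $c=2$ and $\chi=0$, gives $x\to0$. Hence $\tilde x\to0$ and $f(0)\to0$. Stop at a sample with $|\mu|\le1$, $|\dot\theta|\le1$ and $|f(0)|\le\frac12$. Put $d=(1,-1)$ and $p=d^\top\Phi d$. Choose a small $\eta\in(0,1]$, then $n_2$, then $n_1$, such that
$$
\sqrt{W_*}\,\|\psi(\eta)-\psi(0)\|\le\tfrac12,\qquad4\eta^2g_0^2n_2\ge5p,\qquad g_0^2n_1\ge9(W_*+n_2).
$$

2) Take $n_1$ samples with $s=0$ and $y=0$. Neither $|f(0)|$ nor $W$ increases. So $|\mu|\le1$ throughout, and $|f(\eta)|\le1$ at the end. Since $d^\top\psi(0)=0$, we still have $d^\top\Phi d=p$. The Cauchy–Schwarz inequality gives $\psi(\eta)^\top\Phi^{-1}\psi(\eta)\ge(d^\top\psi(\eta))^2/p\ge4\eta^2/p$.

3) Take $n_2$ samples with $s=\eta$ and $y=g$. By (20), $1-f(\eta)$ stays in $[0,2]$, so $|\mu|\le1$ throughout. At the end, $f(\eta)\ge\frac23$. Moreover $g_0^2n_1f(0)^2\le W\le W_*+n_2$, so $|f(0)|\le\frac13$. Since $f(s)=f(0)\cosh s+f'(0)\sinh s$,
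$$
f(1)\ge L(\eta):=\frac{(2-\cosh\eta)\sinh1}{3\sinh\eta}-\frac{\cosh1}3.
$$

4) Take one sample with $s=1$ and $y=0$. The divisor (20) is at most $1+\|\phi\|^2\le3$. For small $\eta$ we have $L(\eta)>0$, and the new mean is at least $g_0L(\eta)/3$.

Since $L(\eta)\to\infty$ as $\eta\downarrow0$, the $i$-th cycle can be made to end with $\mu\ge i$. By (18), $\omega$ is unbounded. ∎

## VI. CONCLUSION

In the fast-sampling model, and with either forgetting or excitation, ultimate boundedness for the controller of [1] does not depend on the accuracy of the GP. Least squares keeps the feedforward comparable to the data, and damping absorbs the resulting torque. The unqualified statement is false: Gaussian noise with forgetting can defeat any bound that is simultaneous in time, and the loop can burst when it has neither forgetting nor excitation. Model accuracy matters for the size of the pointing error, which we have estimated under Condition G only.
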